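# ADAPTIVE FILTERING WITH ARBITRARILY CORRELATED STATIONARY GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst-case training time of an adaptive filter with $p$ weights is determined, up to absolute constants, when the input and the desired signal are known only to be zero-mean, jointly stationary and Gaussian. Nothing is assumed about covariance decay, ergodicity, eigenvalue spread or signal-to-noise ratio. On the order of $p^2$ training samples suffice to bring the mean-square error on the next sample within a factor of two of the Wiener error. In the worst case, every algorithm needs this many. For independent samples the corresponding figure is about $2p$.

The upper bound is attained by averaging least squares filters over window lengths. For the ordinary least squares filter, the misadjustment summed from time $Kp^2$ to time $N$ is at most of order $p^2\ln N$, where $K$ is an absolute constant. If the Wiener residual is white and independent of the input, the worst-case sum is asymptotic to $p^2\ln N$, and no algorithm improves the leading constant. As an application, one predictor using $n$ samples comes within a factor of two of the Wiener predictor of order $c\sqrt n$, for every zero-mean stationary Gaussian process. The order $\sqrt n$ cannot be improved.

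## I. INTRODUCTION

### A. Motivation: Training Time with Correlated Data

An adaptive filter is used because the statistics of its data are unknown. Yet the usual guarantees for such a filter require some knowledge of those statistics, such as the rate at which correlations die out.

Farden [1] studied stochastic approximation algorithms for the Wiener filter with heavily correlated data, including bandlimited data. In the Gaussian case he obtained almost sure (a.s.) convergence when all covariances at lag $u$ are $O(u^{-1/2})$. He singled out the rate of convergence as a main unresolved issue. He also suggested [1, Section IV-C] that the fastest of his algorithms should be those built on cumulative sample correlations.

For independent Gaussian samples the rate is well understood. By the rule of Reed, Mallett and Brennan [2], solving the sample normal equations costs about 3 dB after $2p$ samples, whatever the covariance matrix. The rule is useful because it involves nothing unknown. The question treated here is whether such a rule exists when the samples are correlated in an arbitrary and unknown way.

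### B. Purpose

The aims of this work, for zero-mean stationary Gaussian data, are:

(i) to bound the error of least squares filtering in terms of the number of weights and the number of samples alone;

(ii) to show that the resulting training time, of order $p^2$, cannot be shortened by any algorithm;

(iii) to determine how long a Wiener predictor can be matched from a record of given length.

### C. Contents and Organization

Section II defines the data models and the filters, and Section III reviews earlier results. Section IV contains the main inequality (Theorem 1) and the convergence rates which follow from it (Theorem 2). Section V gives lower bounds (Theorem 3) and combines them with the upper bounds. Section VI summarizes the results and what remains open.

## II. SYSTEMS AND PERFORMANCE CRITERION

A prime denotes transpose, $|\cdot|$ is Euclidean length, and $\|Z\|_q=(E|Z|^q)^{1/q}$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. For a standard normal variable $g$ and a positive integer $q$, the bound $\|g^2\|_q\le q$ is used without comment.

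### A. Data Models

Let $\{(X_k,s_k)\}$ be a zero-mean stationary Gaussian sequence with $X_k\in R^p$ and $s_k\in R$. Let $w_o$ be any solution of $E\{X_kX_k'\}w=E\{s_kX_k\}$. The Wiener residual and the Wiener error are

$$\varepsilon_k=s_k-w_o'X_k,\qquad \xi=E\{\varepsilon_k^2\}. \tag{2.1}$$

Three classes of laws are considered.

- $\mathcal G_p$ consists of all such laws with $\xi>0$. It covers Gaussian models of transversal filters and of sensor arrays with tapped delay lines.
- $\mathcal W_p\subset\mathcal G_p$ consists of the laws for which $\{\varepsilon_k\}$ is white and independent of $\{X_k\}$. This is the system identification model.
- $\mathcal P_p\subset\mathcal G_p$ consists of the laws for which $s_k=x_k$ and $X_k=(x_{k-1},\dots,x_{k-p})'$ for a scalar process $\{x_k\}$. This is pure prediction.

A *filter with $n$ training samples* is any Borel function $Y$ of $X_1,s_1,\dots,X_n,s_n$ and $X_{n+1}$. Its *loss factor* is

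$$\Lambda(Y)=E\{(s_{n+1}-Y)^2\}/\xi. \tag{2.2}$$

The criterion concerns the output because no uniform statement about the weights is possible. If $X_k$ is constant in time, for example, the data reveal only one linear functional of $w_o$.

### B. The Least Squares Filter

With $+$ denoting the pseudoinverse, define

$$S_n=\sum_{k=1}^nX_kX_k',\qquad W_n=S_n^+\sum_{k=1}^ns_kX_k,\qquad Y_n=W_n'X_{n+1}. \tag{2.3}$$

Thus $W_n$ solves the normal equations formed from the cumulative sample correlations. Once $S_n$ is nonsingular, $W_n$ obeys the recursive least squares algorithm, which is a Robbins-Monro recursion with a matrix gain. The *misadjustment* is $M_n=\Lambda(Y_n)-1$. It can be negative when the residual is correlated.

The central quantity is the *leverage* of the next input vector,

$$\ell_n=\inf\Big\{|a|^2:\ \sum_{k=1}^na_kX_k=X_{n+1}\Big\}=\sup_w\,\{2w'X_{n+1}-w'S_nw\}, \tag{2.4}$$

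where the infimum of the empty set is $\infty$. By (2.4), $\ell_n$ is a lower semicontinuous function of $X_1,\dots,X_{n+1}$. It is unchanged when one nonsingular matrix is applied to all of these vectors. If $S_n$ is nonsingular, then $1+\ell_n=\det S_{n+1}/\det S_n$.

If $\ell_n<\infty$, the minimizer in (2.4) is $a_k=X_k'S_n^+X_{n+1}$. Then $Y_n=\sum a_ks_k$, and the output error is

$$\alpha_n=s_{n+1}-Y_n=\varepsilon_{n+1}-\sum_{k=1}^na_k\varepsilon_k,\qquad |a|^2=\ell_n. \tag{2.5}$$

## III. EXISTING CONVERGENCE RESULTS

### A. Results Which Restrict the Correlation

For independent Gaussian samples with nonsingular input covariance, $M_n=p/(n-p-1)$ when $n>p+1$. Mourtada [3] identified the minimax risk for general independent inputs in terms of leverage.

For dependent inputs, Lai and Wei [4] and Wei [5] related the errors of least squares to $\ln\det S_n$, asymptotically and for a fixed law. Ing and Wei [6] obtained mean-square prediction errors for autoregressions of infinite order, under conditions which keep the spectral density bounded and away from zero.

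Finite-sample bounds are known for linear dynamical systems [7] and under weak mixing conditions [8]. They depend on Gramians or on dependence coefficients. Sharp high-dimensional asymptotics are known when the covariance factors into a spatial part and a temporal part [9].

### B. Results for Individual Sequences and for Sinusoids

The regularized filters of Vovk [10] and of Azoury and Warmuth [11] have cumulative excess error of order $p\ln N$ on bounded sequences. Their bounds depend on the sizes of the inputs, the responses and the comparison weight vector.

Gaillard *et al.* [12] asked whether the dependence on the inputs and on the weight vector can both be removed. Chen, Qian, Rakhlin and Zhivotovskiy [13] showed that for $p\ge2$ it cannot, for arbitrary inputs. They obtained a positive result when the conditional laws of the inputs have bounded densities with respect to one fixed measure.

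For a sum of $p$ sinusoids, the leverage of an endpoint is at most of order $p^2/n$ when $n\ge p^2$, and this order is sharp. See Erdélyi [14] for continuous time and Ostrovskii [15] for discrete time. Avron *et al.* [16] used bounds for sinusoids to control the regularized leverage of a stationary covariance kernel.

### C. Critique

None of these results bounds the loss factor uniformly over $\mathcal G_p$. Mixing coefficients, Gramians, signal-to-noise ratios and conditional densities all degenerate within that class. The results on sinusoids concern a fixed space of signals. Here the space of sequences $\{w'X_k\}$ is random, and on a finite record it need not be invariant under shifts.

## IV. NEW CONVERGENCE RESULTS

### A. A Moment Bound for the Leverage

**THEOREM 1.** *There is an absolute constant $C_0$ with the following property. For every zero-mean stationary Gaussian sequence $\{X_k\}$ in $R^p$, and all integers $q\ge p$ and $n\ge68q$,*

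$$\|\ell_n\|_q\le\exp(C_0q^2/n)-1. \tag{4.1}$$

The leverage is the supremum over $w$ of

$$\rho(w)=\frac{(w'X_{n+1})^2}{\sum_{k=1}^n(w'X_k)^2}. \tag{4.2}$$

A direct covering argument in $w$ would bring in the condition number of $S_n$, which is uncontrolled. Instead, $\rho$ is evaluated at the weight vector which satisfies $p-1$ random linear constraints. Lemmas 1 to 3 bound $\rho(w)$ for a fixed $w$, conditionally on such constraints. Lemma 4 passes from a fixed $w$ to the random one.

The first lemma is a known type of estimate [14], [15]. It uses the following result of Halász (see [17]; the extremal polynomial is determined in [18]). *For every integer $k\ge1$ there is a polynomial $h$ of degree at most $k$ with $h(0)=1$, $h(1)=0$, and $|h(z)|\le e^{2/k}$ for $|z|=1$.*

For a finite set $J$ of points on the unit circle, let $G_k(J)$ be the Gram determinant of the vectors $(z,z^2,\dots,z^k)$, $z\in J$. Put $G_k(\emptyset)=1$.

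**LEMMA 1.** *If $J$ has $j\le n$ points, then $G_{n+1}(J)\le\exp(8j^2/n)\,G_n(J)$.*

**PROOF.** Assume $j\ge1$, and take $h$ with $k=\lfloor n/j\rfloor\ge n/(2j)$. Write

$$\prod_{z\in J}h(zt)=1-\sum_{i=1}^nb_it^i .$$

This polynomial vanishes at $t=1/z$, so $z^{n+1}=\sum_ib_iz^{n+1-i}$ for every $z\in J$. The complex form of (2.4) therefore gives $G_{n+1}(J)/G_n(J)\le1+|b|^2$. By Parseval's identity, $1+|b|^2\le e^{4j/k}\le e^{8j^2/n}$. Q.E.D.

The next lemma passes from sinusoids to a general spectrum, in the spirit of [16]. The link between regularized leverage and determinantal sampling used in its proof is a standard one [19].

**LEMMA 2.** *Let $y_1,\dots,y_{n+1}$ have mean zero and a positive definite Toeplitz covariance matrix $T_{n+1}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n+1}$. Write $y=(y_1,\dots,y_n)'$. For an integer $m$ with $1\le m\le n/4$, put*

$$\lambda=\frac1m\sum_{i>m}\lambda_i,\qquad \tau=\exp(51m^2/n)-1. \tag{4.3}$$

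*Then there is a vector $a\in R^n$ such that*

$$E\{(y_{n+1}-a'y)^2\}+\lambda|a|^2\le\tau\lambda. \tag{4.4}$$

**PROOF.** Let $T_n$ be the covariance of $y$, and put $D_k=\det(I+T_k/\lambda)$ for $k=n,n+1$. By the Schur complement formula, the minimum over $a$ of the left side of (4.4) is $\lambda(D_{n+1}/D_n-1)$.

By Carathéodory's representation of Toeplitz matrices, there are finitely many distinct points $z$ on the unit circle, and weights $\nu_z>0$, such that $(T_{n+1})_{k,l}=\sum_z\nu_zz^{k-l}$. Expansion in principal minors gives

$$D_k=\sum_JG_k(J)\prod_{z\in J}\frac{\nu_z}{\lambda},\qquad k=n,\ n+1, \tag{4.5}$$

where $J$ runs over all subsets of these points.

Choose $J$ at random, with probability proportional to its term in $D_{n+1}$, and let $j$ be its size. Then $j\le n+1$. Replacing $\lambda$ by $\lambda/t$ in (4.5) shows that

$$E\{t^{\,j}\}=\prod_i\frac{\lambda+t\lambda_i}{\lambda+\lambda_i}.$$

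Hence $j$ is distributed as a sum of independent Bernoulli variables, and

$$E\{j\}=\sum_i\frac{\lambda_i}{\lambda+\lambda_i}\le m+\sum_{i>m}\frac{\lambda_i}{\lambda}=2m .$$

It follows that $E\{j^2\}\le4m^2+2m\le6m^2$, and that $\beta=\Pr\{j=n+1\}\le6m^2/n^2<1/2$.

Conditioning on $j\le n$ does not increase $E\{j^2\}$. Equation (4.5), Lemma 1 and Jensen's inequality now give

$$\frac{D_n}{D_{n+1}}\ge E\{e^{-8j^2/n};\,j\le n\}\ge(1-\beta)e^{-48m^2/n}\ge e^{-51m^2/n}.$$

The last step uses $1-\beta\ge e^{-2\beta}$ and $n\ge4$. Q.E.D.

**LEMMA 3.** *In Lemma 2, suppose that the $y_k$ are jointly Gaussian and that $m=17q$ for an integer $q\ge p$. Let $\Omega$ be a $(p-1)\times n$ matrix of full row rank. Then, under the conditional law given $\Omega y=0$,*

$$\big\|\,y_{n+1}^2/|y|^2\,\big\|_{2q}\le4\tau. \tag{4.6}$$

**PROOF.** All expectations in this proof refer to the conditional law, which is zero-mean Gaussian. Take $a$ from Lemma 2 and put $\eta=y_{n+1}-a'y$. Conditioning does not increase a Gaussian variance, so

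$$|a|^2\le\tau,\qquad\|\eta^2\|_{4q}\le4q\tau\lambda. \tag{4.7}$$

The conditional covariance of $y$ is $T_n$ minus a nonnegative definite matrix of rank $p-1$. By interlacing, its ordered eigenvalues satisfy $\tilde\lambda_i\ge\lambda_{i+p}$ whenever $i+p\le n+1$. Put $r=16q$. Since $r+p\le m$, it follows that $\sum_{i>r}\tilde\lambda_i\ge m\lambda$.

Let $\pi_r$ be the $r$th elementary symmetric function of the $\tilde\lambda_i$. Then $r!\,\pi_r$ is a sum of products over ordered lists of $r$ distinct indices. When the indices are summed one at a time, fewer than $r$ are excluded at each stage, so each stage contributes a factor of at least $m\lambda$. Thus $r!\,\pi_r\ge(m\lambda)^r$. For $b>0$,

$$E\{e^{-b|y|^2}\}=\prod_i(1+2b\tilde\lambda_i)^{-1/2}\le\big((2b)^r\pi_r\big)^{-1/2}\le\Big(\frac r{2bm\lambda}\Big)^{r/2}.$$

Markov's inequality with $b=r/(2tm\lambda)$ gives $\Pr\{|y|^2\le tm\lambda\}\le(et)^{8q}$ for all $t>0$. Therefore $Z=m\lambda/(e|y|^2)$ satisfies $\Pr\{Z^{4q}\ge t\}\le t^{-2}$, and so $E\{Z^{4q}\}\le2$. Hence

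$$\big\||y|^{-2}\big\|_{4q}\le\frac{2^{1/4}e}{m\lambda}\le\frac4{17q\lambda}. \tag{4.8}$$

By (4.7), (4.8) and the Cauchy-Schwarz inequality, $\|\eta^2/|y|^2\|_{2q}\le\tau$. Finally, $y_{n+1}^2/|y|^2\le2|a|^2+2\eta^2/|y|^2$. Q.E.D.

The next lemma is a linear case of the Kac-Rice formula [20]. The relevant equation has exactly one solution, so all the densities which occur integrate to one and need not be estimated.

One fact about Gaussian polynomials is required. A polynomial $f$ of degree $d$ in jointly Gaussian variables satisfies $\|f\|_4\le3^{d/2}\|f\|_2$ [21, Chapter 5]. Since $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, it follows that

$$\|f\|_2\le3^d\|f\|_1. \tag{4.9}$$

**LEMMA 4.** *Let $\zeta$ be a zero-mean Gaussian vector with nonsingular covariance. Let $A$ be a $(p-1)\times p$ matrix whose entries are linearly independent linear functions of $\zeta$. Let $U$ be the a.s. unique vector with first coordinate $1$ and $AU=0$. Then for every Borel function $\Phi\ge0$,*

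$$E\{\Phi(\zeta,U)\}\le3^{p-1}\sup_{w\ne0}\big(E\{\Phi(\zeta,w)^2\mid Aw=0\}\big)^{1/2}. \tag{4.10}$$

**PROOF.** For $p=1$ there is no constraint, and (4.10) is the Cauchy-Schwarz inequality.

For $p\ge2$, write $A=[A_0\ A_1]$, where $A_0$ is the first column. Complete the entries of $A$ to a linear coordinate system $(A_0,A_1,\chi)$ for $\zeta$, and let $\varphi$ be the density in these coordinates.

For $w=(1,u')'$, let $E_w$ denote expectation given $Aw=0$, and let $\varphi_w(0)$ be the density of $Aw$ at zero. Under $E_w$, the pair $(A_1,\chi)$ has density $\varphi(-A_1u,A_1,\chi)/\varphi_w(0)$. The substitution $A_0=-A_1u$ has Jacobian $|\det A_1|$, and it gives

$$E\{\Phi(\zeta,U)\}=\int_{R^{p-1}}\varphi_w(0)\,E_w\{|\det A_1|\,\Phi(\zeta,w)\}\,du. \tag{4.11}$$

Under $E_w$, $\det A_1$ is a polynomial of degree at most $p-1$ in Gaussian variables. The Cauchy-Schwarz inequality and (4.9) give

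$$E_w\{|\det A_1|\,\Phi\}\le3^{p-1}E_w\{|\det A_1|\}\,\big(E_w\{\Phi^2\}\big)^{1/2}.$$

Equation (4.11) with $\Phi=1$ states that $\int\varphi_w(0)E_w\{|\det A_1|\}\,du=1$, and (4.10) follows. Q.E.D.

**PROOF of THEOREM 1.** Adding independent white Gaussian noise to each coordinate of $X_k$ preserves stationarity. As the noise level tends to zero, the bound (4.1) passes to the limit by lower semicontinuity and Fatou's lemma. It may therefore be assumed that $\zeta=(X_1,\dots,X_{n+1})$ has nonsingular covariance.

Let $\mathbf X$ be the $n\times p$ matrix with rows $X_1',\dots,X_n'$. Fix a $(p-1)\times n$ matrix $\Omega$ of full row rank, and put $A=\Omega\mathbf X$. The entries of $A$ are linearly independent linear functions of $\zeta$.

For fixed $w\ne0$, the variables $y_k=w'X_k$ satisfy the hypotheses of Lemma 3, and $Aw=\Omega y$. Lemmas 3 and 4, with $\Phi=\rho(w)^q$ and $m=17q$, give

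$$E\{\rho(U)^q\}\le3^{p-1}(4\tau)^q\le(12\tau)^q. \tag{4.12}$$

Now let $\Omega$ have independent standard normal entries, independent of $\zeta$. Inequality (4.12) remains true after averaging over $\Omega$.

Given $\zeta$, the matrix $\mathbf XS_n^{-1/2}$ has orthonormal columns, so $\Omega\mathbf XS_n^{-1/2}$ has independent standard normal entries. Its null space is thus a uniformly distributed line in $R^p$. This line is spanned by $S_n^{1/2}U$. If $\theta$ is a unit vector on it, then $\rho(U)=(\theta'S_n^{-1/2}X_{n+1})^2$. The moments of the uniform distribution on the sphere, together with $q\ge p$, give

$$E\{\rho(U)^q\mid\zeta\}=\ell_n^q\prod_{i=0}^{q-1}\frac{2i+1}{p+2i}\ge\ell_n^q\,\frac{q!}{(3q)^q}\ge\Big(\frac{\ell_n}{3e}\Big)^q. \tag{4.13}$$

Hence $\|\ell_n\|_q\le36e\tau\le100\tau$. Since $100(e^t-1)\le e^{100t}-1$, inequality (4.1) holds with $C_0=100\cdot51\cdot17^2$. Q.E.D.

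### B. Application of Theorem 1

Put $K=16C_0$ and $n_0=Kp^2$. For $n\ge Kp$, let $n_1=\min(n_0,\lceil n/2\rceil)$. For each $k=n_1,\dots,n$, form the least squares estimate of $s_{n+1}$ from the most recent $k$ training samples. Let $\bar Y_n$ be the average of these estimates. Averaging over window lengths is a familiar way to turn a cumulative bound into a bound at one instant; see, e.g., [22].

**THEOREM 2.** *For every $p\ge1$ the following hold, with $C$ an absolute constant.*

*(a) For every law in $\mathcal G_p$ and every $N\ge n_0$,*

$$\sum_{n=n_0}^NM_n\le Cp^2\ln(eN/n_0). \tag{4.14}$$

*(b) For every law in $\mathcal G_p$ and every $n\ge Kp$,*

$$\ln\Lambda(\bar Y_n)\le C\,\frac{p^2}n\,\ln\Big(e+\frac n{p^2}\Big). \tag{4.15}$$

*(c) For every law in $\mathcal W_p$, every $n\ge Kp$ and every $N\ge n_0$,*

$$\ln\Lambda(Y_n)\le\frac{Cp^2}n,\qquad\sum_{k=n_0}^NM_k\le p^2\ln N+Cp^2. \tag{4.16}$$

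In (a) and (b) the residual may be correlated in time, and correlated with the inputs at other times. The leading constant in (c) comes from a separate estimate.

**LEMMA 5.** *Let $\{X_k\}$ be zero-mean stationary Gaussian in $R^p$. If $N\ge p$ and $(X_1,\dots,X_N)$ has nonsingular covariance, then*

$$E\Big\{\ln\frac{\det S_N}{\det S_p}\Big\}\le p^2\ln N+2p\ln(3p^2)+2p. \tag{4.17}$$

**PROOF.** Let $f$ be a nonzero real homogeneous polynomial of degree $p$ in $p^2$ variables. Let $[f]$ be its maximum modulus on the real unit sphere. Let $g$ be a standard real Gaussian vector and $g^c$ a standard circular complex one. With $\kappa=(3p^2)^p$,

$$[f]^2\le E|f(g^c)|^2\le E\{f(g)^2\}\le\kappa[f]^2,\qquad E\{\ln f(g)^2\}\ge\ln[f]^2-2p. \tag{4.18}$$

To see this, rotate coordinates so that the coefficient of $g_1^p$ is $\pm[f]$, and write $f(g)=\sum_\nu f_\nu g^\nu$.

Distinct monomials in $g^c$ are orthogonal, so $E|f(g^c)|^2=\sum\nu!\,f_\nu^2\ge[f]^2$. The same sum is the squared norm of the Hermite component of $f(g)$ of degree $p$, which gives the second inequality. The third follows from $E|g|^{2p}\le\kappa$.

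For the last inequality, factor $f$ as a polynomial in $g_1$, with the other coordinates fixed. Its leading coefficient is $\pm[f]$, and $E\{\ln|g_1-z|^2\}\ge E\{\ln g_1^2\}>-2$ for every complex $z$.

Next let $Z_k=(X_k+\mathrm i\tilde X_k)/\sqrt2$, where $\tilde X$ is an independent copy of $X$. For $H=\{k_1<\dots<k_p\}\subset\{1,\dots,N\}$, let $X_H$ and $Z_H$ be the square matrices with columns $X_{k_i}$ and $Z_{k_i}$. Put $H_0=\{1,\dots,p\}$. It will be shown that

$$E|\det Z_H|^2\le N^{p(p-1)}E|\det Z_{H_0}|^2. \tag{4.19}$$

Both sides are polynomials in finitely many covariances. The matrix spectral measure is a weak limit of finitely supported ones, and each atom is a sum of nonnegative definite matrices of rank one. It therefore suffices to treat a finite sum

$$Z_k=\sum_j\gamma_ju_jz_j^k,$$

with fixed complex vectors $u_j$, points $|z_j|=1$, and independent standard circular Gaussian $\gamma_j$.

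The products $\prod_{j\in J}\gamma_j$, over index sets $J$ of size $p$, are orthonormal. The Cauchy-Binet formula thus gives

$$E|\det Z_H|^2=\sum_J\big|\det(u_j)_{j\in J}\big|^2\,\big|\det(z_j^k)_{j\in J,\,k\in H}\big|^2.$$

The last determinant equals the corresponding one for $H_0$ times a Schur polynomial in the $z_j$. This polynomial has nonnegative coefficients, and their sum is $\prod_{i<l}(k_l-k_i)/(l-i)\le N^{p(p-1)/2}$ [23, Chapter I]. This proves (4.19).

Write $\det X_H=f_H(g)$, where $g$ is the whitened vector of entries of $X_H$. Then $\det Z_H$ has the law of $f_H(g^c)$. By (4.18) and (4.19),

$$E\{(\det X_H)^2\}\le\kappa^2N^{p(p-1)}[f_{H_0}]^2 .$$

Since $\det S_N=\sum_H(\det X_H)^2$ has at most $N^p$ terms, Jensen's inequality gives

$$E\{\ln\det S_N\}\le p^2\ln N+2\ln\kappa+\ln[f_{H_0}]^2.$$

On the other hand, $\det S_p=(\det X_{H_0})^2$, so (4.18) gives $E\{\ln\det S_p\}\ge\ln[f_{H_0}]^2-2p$. Q.E.D.

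**PROOF of THEOREM 2.** Let $n\ge272p$ and put $\tau_n=\exp(Kp^2/n)-1$. Theorem 1 with $q=4p$ gives $\|\ell_n\|_{4p}\le\tau_n$. In particular $\ell_n$ is a.s. finite, and (2.5) applies. Note that $\tau_n\le2Kp^2/n$ for $n\ge n_0$.

Let $\mathcal E_n=\min_w\sum_{k\le n}(s_k-w'X_k)^2$, so that $0\le\mathcal E_n\le\sum_{k\le n}\varepsilon_k^2$. Writing $w=W_n+v$ gives the usual update

$$\Delta_n=\mathcal E_{n+1}-\mathcal E_n=\min_v\{v'S_nv+(\alpha_n-v'X_{n+1})^2\}=\frac{\alpha_n^2}{1+\ell_n}. \tag{4.20}$$

Two bounds on $\Delta_n$ follow, the second from (2.5):

$$\Delta_n\le\sum_{k\le n+1}\varepsilon_k^2,\qquad\Delta_n\le2\varepsilon_{n+1}^2+2\ell_n\sum_{k\le n}\varepsilon_k^2 .$$

They give $\|\Delta_n\|_2\le\xi\min\{2(n+1),\,4+8n\tau_n\}$. Using the first for $n\le n_0$ and the second for $n>n_0$ shows that $\|\Delta_n\|_2\le Cp^2\xi$.

Also,

$$E\{\ell_n^2;\ \ell_n>4\tau_n\}\le\frac{\tau_n^{4p}}{(4\tau_n)^{4p-2}}\le4^{-2p}\tau_n^2.$$

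Splitting at $\ell_n=4\tau_n$ and applying the Cauchy-Schwarz inequality yields

$$E\{\Delta_n\ell_n\}\le4\tau_nE\{\Delta_n\}+Cp^24^{-p}\tau_n\xi .$$

Put $d_n=E\{\Delta_n\}/\xi$. Since $p^24^{-p}\le1$, (4.20) gives

$$1+M_n\le(1+4\tau_n)d_n+C\tau_n. \tag{4.21}$$

Let $272p\le\nu\le N$. The increments $\Delta_n$ telescope, so $\sum_{n=\nu}^kd_n\le k+1$ for every $k\ge\nu$. Every partial sum $\sum_{n=\nu}^k(d_n-1)$ is therefore at most $\nu$. The weights $1+4\tau_n$ are positive and decreasing. Summation by parts in (4.21) now gives

$$\sum_{n=\nu}^NM_n\le\nu(1+4\tau_\nu)+C\sum_{n=\nu}^N\tau_n. \tag{4.22}$$

Taking $\nu=n_0$ proves (a).

For (b), convexity and stationarity give

$$\Lambda(\bar Y_n)\le1+\frac1{n-n_1+1}\sum_{k=n_1}^nM_k .$$

Here $n_1\ge272p$ and $n-n_1+1\ge\max(n_1,n/2)$. If $n_1=n_0$, then (4.15) follows from (a). Otherwise $n_1=\lceil n/2\rceil$ and $n<2n_0$, and (4.22) gives

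$$\Lambda(\bar Y_n)\le C(1+\tau_{n_1})\le C\exp(2Kp^2/n).$$

In this case $p^2/n>1/(2K)$, so the factor $C$ can be absorbed into the exponent.

For (c), conditioning on $\{X_k\}$ in (2.5) shows that $M_n=E\{\ell_n\}\le\tau_n$. This is the first inequality. The second concerns only the leverages, so the covariance may be assumed nonsingular, as in the proof of Theorem 1. Since $\ell\le\ln(1+\ell)+\ell^2/2$ and $\det S_{n_0}\ge\det S_p$,

$$\sum_{k=n_0}^NE\{\ell_k\}\le E\Big\{\ln\frac{\det S_{N+1}}{\det S_p}\Big\}+\frac12\sum_{k\ge n_0}\tau_k^2 .$$

The last sum is at most $Cp^2$, and Lemma 5 completes the proof. Q.E.D.

**COROLLARY 1.** *For every law in $\mathcal W_p$, ergodic or not,*

$$Y_n-w_o'X_{n+1}=O\big(n^{-1/2}(\ln n)^{3/2}\big)\quad a.s.$$

**PROOF.** For large $n$, the difference is conditionally normal given $\{X_k\}$, with mean zero and variance $\xi\ell_n$. Take $q=p+\lceil2\ln n\rceil$. By Theorem 1, the square of the difference has $L^q$ norm at most $C\xi q^3/n$ for large $n$. It exceeds $e$ times this bound with probability at most $e^{-q}\le n^{-2}$. The Borel-Cantelli lemma applies. Q.E.D.

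## V. SPECIAL FORMS OF DATA WHICH SLOW EVERY FILTER

### A. Lower Bounds

Over a finite record, a very narrow-band input resembles a polynomial, and polynomials are expensive to extrapolate. This classical effect limits every algorithm.

**THEOREM 3.** *(a) Let $p\le\nu\le N$. For each $n=\nu,\dots,N$, let $Y^{(n)}$ be any filter with $n$ training samples. Then*

$$\sup_{\mathcal W_p}\ \sum_{n=\nu}^N\Lambda(Y^{(n)})\ge\sum_{n=\nu}^N\exp\Big(\frac{p^2}{n+1}\Big). \tag{5.1}$$

*The supremum may be restricted to tapped delay lines with a bandlimited input.*

*(b) Let $m=\lfloor p/2\rfloor$ satisfy $1\le m\le n+1$. Every filter $Y$ with $n$ training samples satisfies*

$$\sup_{\mathcal P_p}\Lambda(Y)\ge\exp\Big(\frac{m^2}{n+2}\Big). \tag{5.2}$$

**LEMMA 6.** *Let $m\le n$. For $\delta>0$, let $f^\delta$ be a smooth function with values in $R^m$. Suppose that, as $\delta\to0$, $f^\delta$ converges with its first $m$ derivatives, uniformly near $0$, to a function whose Wronskian at $0$ is nonzero. Let $\ell^\delta$ be the leverage of $f^\delta(0)$ relative to $f^\delta(-n\delta),\dots,f^\delta(-\delta)$. Then*

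$$\liminf_{\delta\to0}\,(1+\ell^\delta)\ge\prod_{j=0}^{m-1}\frac{n+1+j}{n-j}\ge\exp\Big(\frac{m^2}{n+1}\Big). \tag{5.3}$$

**PROOF.** Multiply $f^\delta$ by the inverse of its Wronskian matrix at $0$. The new components are $t^j/j!+O(|t|^m)$, $j=0,\dots,m-1$, uniformly for small $\delta$. Multiply component $j$ by $j!\,\delta^{-j}$. The sample at $t=k\delta$ then converges to $(1,k,\dots,k^{m-1})'$. By invariance and lower semicontinuity, it remains to compute the leverage of these limit vectors.

The Gram determinant of $1,k,\dots,k^{m-1}$ on $n$ consecutive integers is

$$c_m\prod_{j=0}^{m-1}\prod_{i=-j}^j(n+i),$$

where $c_m$ does not depend on $n$. This follows from the norms of the discrete Chebyshev polynomials [24, Section 2.8]. The ratio of its values at $n+1$ and $n$ is the product in (5.3).

Finally, $\ln(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$. The logarithm of factor $j$ is thus at least $(2j+1)/(n+1)$. Q.E.D.

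**PROOF of THEOREM 3(a).** Let $x(t)$ be a zero-mean stationary Gaussian process whose spectral density is constant on $[-1,1]$ and zero elsewhere. Its paths are smooth, and any finite set of its derivatives at $0$ has nonsingular covariance. Put

$$X_k=\big(x(k\delta),\dots,x((k-p+1)\delta)\big)',\qquad s_k=w_o'X_k+\varepsilon_k,$$

where the $\varepsilon_k$ are independent standard normal variables, independent of $x$.

Give $w_o$ the prior distribution $N(0,\gamma I)$, as in [3]. The conditional variance of $s_{n+1}$, given the data available to the filter, is

$$1+X_{n+1}'(S_n+\gamma^{-1}I)^{-1}X_{n+1}.$$

It increases to $1+\ell_n$ as $\gamma\to\infty$. The left side of (5.1) is therefore at least $\sum_nE\{1+\ell_n\}$, for every $\delta>0$.

Let $f^\delta$ consist of the backward difference quotients of $x$, with step $\delta$, of orders $0,\dots,p-1$. Then $X_k$ is the image of $f^\delta(k\delta)$ under a nonsingular matrix which does not depend on $k$. As $\delta\to0$, $f^\delta$ converges, with all its derivatives and locally uniformly, to $(x,x^{(1)},\dots,x^{(p-1)})'$.

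The limiting Wronskian at $0$ is $\det(x^{(i+j)}(0))_{0\le i,j<p}$. It is a nonzero polynomial in a nonsingular Gaussian vector, so it is a.s. nonzero. Stationarity, Lemma 6 and Fatou's lemma give (5.1). Q.E.D.

**PROOF of THEOREM 3(b).** Suppose that $\Lambda(Y)\le\Lambda_0<\infty$ throughout $\mathcal P_p$. Shift time so that $Y$ estimates $x_0$ from $x_{-1},\dots,x_{-L}$, where $L=n+p$. Integrals below are with respect to the uniform probability measure on $|z|=1$.

*Step 1: A family of processes.* Fix $0<\delta<\pi/m$ and $0<r<1$. Put $\omega_l=l\delta$ and

$$B_\omega(z)=\prod_{l=1}^m(1-2z\cos\omega_l+z^2).$$

Let $\{v_k\}$ be zero-mean stationary Gaussian with spectral density $|B_\omega(rz)|^{-2}$. Let $g=(g_1,\dots,g_m)$ be a standard circular complex Gaussian vector, independent of $v$. For $b>0$ and $u\in R^m$, define

$$x_k=v_k+b\sum_l\mathrm{Re}\big(g_le^{\mathrm i(\omega_l+u_l/b)k}\big). \tag{5.4}$$

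This process gives a law in $\mathcal P_p$. The prediction error filter $B_{\omega+u/b}$ has degree $2m\le p$ and removes the sinusoids, so

$$\xi\le\int\frac{|B_{\omega+u/b}(z)|^2}{|B_\omega(rz)|^2}.$$

The right side is bounded uniformly in $u$ and $b$. Its limit as $b\to\infty$ is at most $r^{-2m}$, because $|1-rz|^2\ge r|1-z|^2$ on the unit circle.

Now let $u$ be $N(0,\gamma I)$, independent of $g$ and $v$. Averaging over $u$ gives

$$\limsup_{b\to\infty}E\{(x_0-Y)^2\}\le\Lambda_0r^{-2m}. \tag{5.5}$$

*Step 2: The limit $b\to\infty$.* Put $\tilde x_k=x_k-b\sum_l\mathrm{Re}(g_le^{\mathrm i\omega_lk})$. Then $x_0-Y$ equals $\tilde x_0$ minus a function of $g,\tilde x_{-1},\dots,\tilde x_{-L}$.

Given $(g,u)$, the vector $(\tilde x_0,\dots,\tilde x_{-L})$ is Gaussian. Its covariance is fixed and nonsingular, and its mean converges. By Scheffé's lemma, its joint law with $g$ converges in total variation to the law obtained from

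$$x_k^\infty=v_k+\sum_lu_l\,\mathrm{Re}\big(\mathrm ik\,g_le^{\mathrm i\omega_lk}\big).$$

Given $g$, this limit is Gaussian. Let $V$ be the conditional variance of $x_0^\infty$ given $g,x_{-1}^\infty,\dots,x_{-L}^\infty$.

For the bounded loss $\min(t^2,T)$, the smallest attainable risk is continuous in total variation. In the limit model it is attained by the conditional mean, since a normal density is symmetric and unimodal. Letting $T\to\infty$ and using (5.5) gives

$$E\{V\}\le\Lambda_0r^{-2m}. \tag{5.6}$$

Write $z_l=e^{-\mathrm i\omega_l}$, and let a dot denote differentiation in $z$. The best predictor given $g$ is linear, so

$$V=\min_Q\Big\{\int\frac{|Q(z)|^2}{|B_\omega(rz)|^2}+\gamma\sum_l\big[\mathrm{Im}\big(g_lz_l\dot Q(z_l)\big)\big]^2\Big\}. \tag{5.7}$$

The minimum is over real polynomials of degree at most $L$ with $Q(0)=1$.

*Step 3: The limit $r\to1$, $\gamma\to\infty$.* Take these limits along a fixed sequence. Fix $g$ with no zero coordinate and with $\liminf V<\infty$. Pass to a subsequence along which $V$ tends to this lower limit.

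Since $|B_\omega(rz)|\le4^m$, the minimizers in (5.7) are bounded, and a further subsequence converges to a polynomial $Q$. Since $\gamma\to\infty$, and by Fatou's lemma,

$$\mathrm{Im}\big(g_lz_l\dot Q(z_l)\big)=0\quad(l=1,\dots,m),\qquad\int|Q/B_\omega|^2\le\liminf V.$$

The integral is finite, so $B_\omega$ divides $Q$. Thus

$$Q(z)=B_\omega(z)\sum_{j=0}^{n+1}h_jz^j,$$

with real coefficients, $h_0=1$, and $\sum h_j^2\le\liminf V$.

The zeros of $B_\omega$ are simple. The angles $\psi_l=\arg(g_lz_l\dot B_\omega(z_l))$ are therefore defined, and they are independent and uniformly distributed. In terms of these angles, the constraints on $Q$ read

$$\sum_{j=0}^{n+1}h_jf(-j\delta)=0,\qquad f(t)=\big(\sin(\psi_l+lt)\big)_{l=1}^m .$$

By (2.4), $\sum h_j^2\ge1+\ell^\delta$, where $\ell^\delta$ is the leverage of $f(0)$ relative to $f(-(n+1)\delta),\dots,f(-\delta)$. Fatou's lemma and (5.6) give $\Lambda_0\ge E\{1+\ell^\delta\}$.

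*Step 4: The limit $\delta\to0$.* The law of $f$ does not depend on $\delta$. Its Wronskian at $0$ is an analytic function of $(\psi_1,\dots,\psi_m)$. At $\psi_l=lt$, this function equals the Wronskian at $t$ of the linearly independent analytic functions $\sin t,\dots,\sin mt$. It is thus not identically zero, and so it is a.s. nonzero. Lemma 6, with $n+1$ in place of $n$, and Fatou's lemma give (5.2). Q.E.D.

### B. Consequences for Training Time and Prediction

**COROLLARY 2.** *For each of the classes $\mathcal G_p$, $\mathcal W_p$ and $\mathcal P_p$, the smallest $n\ge1$ for which some filter has $\Lambda\le2$ throughout the class lies between $cp^2$ and $Cp^2$.*

*On $\mathcal W_p$, the smallest worst-case value of $\sum_{n=n_0}^N(\Lambda(Y^{(n)})-1)$ over all sequences of filters is*

$$p^2\ln N+O(p^2\ln2p),$$

*uniformly in $N\ge n_0$. The least squares filter attains it to this accuracy.*

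**PROOF.** The right side of (4.15) is below $\ln2$ once $n/p^2$ exceeds an absolute constant. This gives the upper bound on the training time.

For the lower bound, a filter may ignore its oldest samples, so $n$ may be replaced by $\max(n,p)$. For $p\ge2$, Theorem 3 then requires $\max(n,p)+2\ge\lfloor p/2\rfloor^2/\ln2$. Hence $n\ge cp^2$.

The cumulative statement follows from (4.16), (5.1) and $e^t-1\ge t$. Q.E.D.

For a zero-mean stationary process $\{x_k\}$, let $\sigma_p^2$ be the error of the Wiener predictor of order $p$, with $\sigma_0^2=E\{x_0^2\}$.

**COROLLARY 3.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ there is one function $F_n$ such that every zero-mean stationary Gaussian process satisfies*

$$E\{(x_{n+1}-F_n(x_1,\dots,x_n))^2\}\le2\sigma_p^2,\qquad p=\lfloor c\sqrt n\rfloor. \tag{5.8}$$

*No function has this property with $p\ge2\lceil\sqrt{n+2}\,\rceil$.*

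**PROOF.** If $p=0$, take $F_n=0$. Otherwise the record supplies $n-p$ training samples. Take $F_n=\bar Y_{n-p}$, and apply (4.15) with $c$ small. If $\sigma_p^2=0$, the error vanishes by (2.5).

Conversely, $\sigma_p^2$ is nonincreasing in $p$. For $p=2\lceil\sqrt{n+2}\,\rceil$, the right side of (5.2) is at least $e>2$. Q.E.D.

**EXAMPLE.** Suppose that the spectral measure of a zero-mean stationary Gaussian process vanishes on some arc of length $2\beta$. A Chebyshev polynomial for the complementary arc gives $\sigma_p^2\le4\sigma_0^2\cos^{2p}(\beta/2)$. The error of $F_n$ then decays at least exponentially in $\sqrt n$. The predictor uses neither the position nor the width of the gap.

## VI. CONCLUSION

### A. Summary of New Results

For zero-mean stationary Gaussian data, a training rule exists which involves no unknown quantity. Arbitrary correlation raises the worst-case training time for a 3 dB loss from about $2p$ to the order of $p^2$, and no further. In the system identification model, it raises the cumulative misadjustment from $p\ln N$ to $p^2\ln N$, and least squares is optimal to leading order. In pure prediction, $n$ samples suffice to match the Wiener predictor of order $c\sqrt n$ within a factor of two, and $\sqrt n$ is the best possible order.

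### B. Suggestions for Future Work

The constant $C_0$ obtained here is about $1.5\times10^6$, so the upper bounds establish orders of growth and are not design formulas. The lower bounds use data of unbounded dynamic range. Sharp bounds at a prescribed signal-to-noise ratio would connect the $p$ and $p^2$ laws.

On $\mathcal W_p$, the upper and lower bounds on $\ln\Lambda$ agree in order for all $n\ge Kp$. On $\mathcal G_p$, and on $\mathcal P_p$ for $p\ge2$, they differ by the factor $\ln(e+n/p^2)$. Whether this factor is necessary is not settled here.

Some distributional hypothesis is needed. For independent inputs which vanish with probability strictly between zero and one, $\ell_n$ is infinite with positive probability. Stationary log-concave data would be a natural next case.

## REFERENCES

1. Farden, D.C., "Stochastic Approximation with Correlated Data," ONR Technical Report No. 11, Colorado State University, May 1975.
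2. Reed, I.S., J.D. Mallett, and L.E. Brennan, "Rapid Convergence Rate in Adaptive Arrays," *IEEE Trans. Aerosp. Electron. Syst., AES-10,* 1974.
3. Mourtada, J., "Exact Minimax Risk for Linear Least Squares, and the Lower Tail of Sample Covariance Matrices," *Ann. Statist., 50,* 2022.
4. Lai, T.L., and C.Z. Wei, "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Ann. Statist., 10,* 1982.
5. Wei, C.Z., "Adaptive Prediction by Least Squares Predictors in Stochastic Regression Models with Applications to Time Series," *Ann. Statist., 15,* 1987.
6. Ing, C.-K., and C.Z. Wei, "On Same-Realization Prediction in an Infinite-Order Autoregressive Process," *J. Multivariate Anal., 85,* 2003.
7. Simchowitz, M., H. Mania, S. Tu, M.I. Jordan, and B. Recht, "Learning Without Mixing: Towards a Sharp Analysis of Linear System Identification," *Proc. COLT,* 2018.
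8. Ziemann, I., and S. Tu, "Learning with Little Mixing," *Proc. NeurIPS,* 2022.
9. Atanasov, A., J.A. Zavatone-Veth, and C. Pehlevan, "Risk and Cross Validation in Ridge Regression with Correlated Samples," arXiv:2408.04607.
10. Vovk, V., "Competitive On-Line Statistics," *Int. Statist. Rev., 69,* 2001.
11. Azoury, K.S., and M.K. Warmuth, "Relative Loss Bounds for On-Line Density Estimation with the Exponential Family of Distributions," *Machine Learning, 43,* 2001.
12. Gaillard, P., S. Gerchinovitz, M. Huard, and G. Stoltz, "Uniform Regret Bounds over $R^d$ for the Sequential Linear Regression Problem with the Square Loss," *Proc. ALT,* 2019.
13. Chen, F., J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-Normalized Martingales and Uniform Regret Bounds for Linear Regression," arXiv:2605.01628.
14. Erdélyi, T., "Inequalities for Exponential Sums," *Sbornik: Mathematics, 208,* 2017.
15. Ostrovskii, D.M., "Near-Optimal and Tractable Estimation under Shift-Invariance," arXiv:2411.03383.
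16. Avron, H., M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "A Universal Sampling Method for Reconstructing Signals with Simple Fourier Transforms," *Proc. STOC,* 2019.
17. Borwein, P., T. Erdélyi, and G. Kós, "Littlewood-Type Problems on [0,1]," *Proc. London Math. Soc., 79,* 1999.
18. Lachance, M., E.B. Saff, and R.S. Varga, "Inequalities for Polynomials with a Prescribed Zero," *Math. Z., 168,* 1979.
19. Dereziński, M., and M.W. Mahoney, "Determinantal Point Processes in Randomized Numerical Linear Algebra," *Notices Amer. Math. Soc., 68,* 2021.
20. Azaïs, J.-M., and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields,* Wiley, 2009.
21. Janson, S., *Gaussian Hilbert Spaces,* Cambridge University Press, 1997.
22. Han, Y., S. Jana, and Y. Wu, "Optimal Prediction of Markov Chains with and without Spectral Gap," *IEEE Trans. Inform. Theory, 69,* 2023.
23. Macdonald, I.G., *Symmetric Functions and Hall Polynomials,* 2nd ed., Oxford University Press, 1995.
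24. Szegő, G., *Orthogonal Polynomials,* 4th ed., American Mathematical Society, 1975.
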